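# Non-Obvious Manipulability under Every Aggregation Rule in Hedonic Games with Finitely Many Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-obviously manipulable (NOM) mechanism, no misreport improves an agent's best or worst outcome. An agent who cannot reason contingently could also summarize her possible outcomes by their mean, their median, or some other statistic. We call a mechanism *universally NOM* (UNOM) if truth-telling is optimal under every symmetric and monotone rule for aggregating these outcomes.

We study UNOM mechanisms for Additively Separable and Fractional Hedonic Games (ASHGs and FHGs) with scores in a fixed finite set $W$, where $|W|\ge2$ and $\max W>0$. We determine exactly when UNOM is compatible with asymptotically optimal utilitarian welfare as the number of agents grows. In FHGs, there is always a deterministic UNOM mechanism with worst-case approximation ratio $1+o(1)$. In ASHGs, such a mechanism exists if and only if the scores in $W$ do not sum to zero. If they sum to zero, the best ratio is bounded by a constant but stays bounded away from $1$. The positive results concern existence, and the mechanisms are not claimed to run in polynomial time.

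## 1 Introduction

In a hedonic game (Drèze and Greenberg, 1980), agents must be partitioned into coalitions, and each agent cares only about the members of her own coalition. In ASHGs (Bogomolnaia and Jackson, 2002) and FHGs (Aziz et al., 2019), she gives a score to every other agent and evaluates a coalition by the sum or the average of these scores. When the scores are private, a designer seeking high welfare has to elicit them without payments.

Strategyproofness (SP) makes this very costly. Flammini et al. (2021) showed that SP mechanisms have an unbounded approximation ratio for general scores. They also showed that deterministic SP mechanisms lose a factor of at least $n-2$ in ASHGs with $n$ agents and scores in $\{-1,0,1\}$.

Non-obvious manipulability (Troyan and Morrill, 2020) is a weaker requirement. It models an agent who knows which outcomes a declaration can produce but cannot compare two declarations case by case. Flammini, Fomenko and Varricchio (2025) applied it to games with friends and enemies, and Fomenko and Varricchio (2026) to group activity selection. Our starting point is the work of Ferraioli, Fomenko and Varricchio (2025). They proved that all optimal mechanisms for ASHGs and FHGs are NOM when scores are arbitrary reals. They also almost completely determined when an optimal NOM mechanism exists for ASHGs with scores $\{-x,0,1\}$.

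NOM constrains only two of exponentially many contingencies, so a misreport may help in nearly all the others and still not count as obvious. Ferraioli et al. ask what happens when agents use other simple aggregation rules. We answer this question for all such rules at once, on every fixed finite score set and for large populations.

**Our Contribution.** A declaration determines a list of utilities, with one entry for each profile of the other agents. We require truth-telling to maximize *every* function of this list that is monotone and ignores the order of the entries. This property, UNOM, implies both NOM and risk-averse truthfulness (RAT) (Bu et al., 2023). Let $\mu$ be the average of the scores in $W$. Theorem 1 gives the following best worst-case ratios for deterministic UNOM mechanisms as $n\to\infty$.

| | $\mu<0$ | $\mu=0$ | $\mu>0$ |
|---|---|---|---|
| FHGs | $1+o(1)$ | $1+o(1)$ | $1+o(1)$ |
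| ASHGs | $1+o(1)$ | between $1+\Omega(1)$ and $O(1)$ | $1+o(1)$ |

For ASHGs with scores $\{-x,0,1\}$ and fixed $x>0$, the only exceptional value is $x=1$. There, an optimal NOM mechanism exists, UNOM costs a constant factor, and deterministic SP costs at least a linear factor. For $1<x<2n-3$, Ferraioli et al. show that no optimal mechanism is NOM. For every fixed $x>1$, our result shows that a vanishing loss suffices even for UNOM.

The positive results come from a repair theorem. We start from a randomized mechanism that has the right incentives and is efficient on most profiles, and we overwrite its inefficient outcomes. We then restore the incentives exactly by exchanging outcomes between profiles that differ in one declaration. The negative result shows that, when $\mu=0$, near-optimality forces a constant fraction of the agents to suffer losses that they could avoid by misreporting.

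Several ingredients have earlier sources.

- UNOM is equivalent to stochastic dominance of truth-telling under the uniform prior. It is therefore a form of ordinal Bayesian incentive compatibility (d'Aspremont and Peleg, 1988). The difficulty here is to combine it with a deterministic welfare guarantee on *every* profile.
- Our base mechanism uses the quotas of Jackson and Sonnenschein (2007). Its incentive analysis adapts the symmetry and monotonicity argument of Majumdar and Sen (2004) and Dasgupta and Mishra (2020).
- Reserving profiles to secure incentives appears, for best and worst cases, in Archbold et al. (2024).
- Chen et al. (2019) derandomize Bayesian mechanisms with atomless types, whereas our type spaces are finite.
- Random ASHGs are studied by Bullinger and Kraiczy (2024) and Bullinger et al. (2025). Our lower bound borrows the idea of adding fresh agents from the cavity method for spin glasses.

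A different strengthening of NOM, in which agents know some of the other declarations, is studied by Demoor et al. (2026).

## 2 Notation and Preliminaries

### 2.1 Hedonic Games

Let $\mathcal N=\{1,\dots,n\}$ be the set of agents. Fix a finite score set $W$ with $q=|W|\ge2$ and $\omega=\max W>0$. (For other score sets a constant mechanism is optimal.) After rescaling, $W\subseteq[-1,1]$. Let $\xi$ be a uniform element of $W$, and let $\mu=\mathbb E\xi$.

Types and declarations are vectors in $X=W^{n-1}$, indexed by the other agents. We put $Q=|X|=q^{n-1}$. For a profile $d=(d_{ij})$, with $d_{ii}=0$, write
$$d_i(S)=\sum_{j\in S}d_{ij},\qquad d(S)=\sum_{i\in S}d_i(S).$$
We call $d(S)$ the *weight* of $S$. The weight of a partition is the total weight of its coalitions.

An agent of type $w$ in coalition $C$ has utility $u_w(C)=w(C)$ in ASHGs and $u_w(C)=w(C)/|C|$ in FHGs. A mechanism $\mathcal M$ maps profiles to partitions, and $\mathcal M_i(d)$ is the coalition of agent $i$. Mechanisms are deterministic unless we call them randomized.

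### 2.2 Aggregation Rules and Manipulability

An *aggregation rule* is a function $\Phi:\mathbb R^{Q^{n-1}}\to\mathbb R$ that is non-decreasing in each coordinate and invariant under permutations of the coordinates.

**Definition 1 (Universal NOM).** A mechanism $\mathcal M$ is *UNOM* if, for every agent $i$, type $w$, declaration $x$ and aggregation rule $\Phi$,
$$\Phi\Big(\big(u_w(\mathcal M_i(w,d_{-i}))\big)_{d_{-i}}\Big)\ \ge\ \Phi\Big(\big(u_w(\mathcal M_i(x,d_{-i}))\big)_{d_{-i}}\Big).$$

SP implies UNOM. Taking $\Phi=\min$ and $\Phi=\max$ gives NOM. Taking the sum gives RAT, which forbids misreports that sometimes help and never hurt.

A *table* for agent $i$ is a real function $f(C,x)$ of a coalition $C\ni i$ and a declaration $x$. It is *truthful* if
$$\sum_{C:\,u_w(C)\ge\tau}f(C,w)\ \ge\sum_{C:\,u_w(C)\ge\tau}f(C,x)\qquad\text{for all }w,x\in X,\ \tau\in\mathbb R .$$
For a truthful table, $\sum_C f(C,x)$ does not depend on $x$. Truthfulness is preserved by non-negative combinations and by adding a function of $C$ alone.

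**Observation 1.** A mechanism is UNOM if and only if all the tables $\mathrm{cnt}_i(C,x)=|\{d_{-i}:\mathcal M_i(x,d_{-i})=C\}|$ are truthful.

Indeed, counting the entries that are at least $\tau$ is an aggregation rule. Conversely, the threshold inequalities say that one sorted list dominates the other coordinatewise.

### 2.3 Approximate Solutions

The welfare $\mathsf{SW}_d(\pi)$ of a partition $\pi$ is the sum of the utilities, and $\mathsf{opt}_d$ is its maximum. A mechanism is *$\rho$-approximate* if $\mathsf{SW}_d(\mathcal M(d))\ge\mathsf{opt}_d/\rho$ for every $d$. Changing one declaration, or moving one agent to a singleton, changes the welfare by $O(n)$ in ASHGs and by $O(1)$ in FHGs.

**Theorem 1.** *Fix a finite set $W$ with $|W|\ge2$ and $\max W>0$.*

1. *In FHGs, for every $\varepsilon>0$ and all large $n$, there is a $(1+\varepsilon)$-approximate UNOM mechanism.*
2. *The same holds in ASHGs if $\mu\ne0$.*
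3. *In ASHGs with $\mu=0$, there are constants $1<\rho_1<\rho_2$, depending only on $W$, such that for all large $n$ a $\rho_2$-approximate UNOM mechanism exists and a $\rho_1$-approximate one does not.*

Section 3 proves the negative statement. Sections 4 and 5 prove the positive ones.

### 2.4 Random Profiles

Unless stated otherwise, probabilities refer to a uniformly random profile and to the coins of the mechanism. We always take $n$ large compared with all fixed constants. A quantity is *negligible* if, for every fixed $K$, it is at most $Q^{-K}$ for all large $n$. The next two lemmas are proved in Appendix A.

For $A\subseteq\mathcal N$, let $\Gamma_A=\max_{S,S'\subseteq A}\big|\sum_{j\in S}d_j(S')\big|$.

**Lemma 1.** *Let $\mu=0$.*

*(a) For every partition $\pi$ and every $T\subseteq A$, we have $\big|\sum_{j\in T}d_j(\pi(j)\cap A)\big|\le4\Gamma_A$, where $\pi(j)$ is the coalition of $j$. Moreover, $\Pr(\Gamma_A>z)\le2\cdot4^{|A|}e^{-z^2/(2|A|^2)}$, and hence $\mathbb E\Gamma_A=O(|A|^{3/2})$.*

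*(b) Fix $K$, and let $k$ be a sufficiently large constant. Except with probability $Q^{-K}$, a given set of at least $n/2$ agents has a partition of weight at least $n^{3/2}/\sqrt k$ into coalitions of size at most $n/k$.*

**Lemma 2.** *There is a constant $\gamma=\gamma(W)>0$ such that the following holds with $t=\lfloor\gamma\ln n\rfloor$. Except with negligible probability, all but at most $n/\ln n$ agents of a given set $U$ can be grouped into coalitions of size $t$ within which every score equals $\omega$.*

## 3 A Negative Result for Zero-Mean Scores

In this section we consider ASHGs with $\mu=0$. The loss occurs even on average.

**Theorem 2.** *If $\mu=0$, there is $c=c(W)>0$ such that, for all large $n$, every UNOM mechanism for ASHGs satisfies $\mathbb E\,\mathsf{SW}_d(\mathcal M(d))\le(1-c)\,\mathbb E\,\mathsf{opt}_d$.*

Let $F_n=\mathbb E\,\mathsf{opt}_d$. By Lemma 1, $F_n=\Theta(n^{3/2})$. Suppose the theorem fails. Then, along a sequence of values of $n$, there are UNOM mechanisms with
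$$\mathbb E\,\mathsf{SW}_d(\mathcal M(d))\ge F_n-o(n^{3/2}).\tag{1}$$
Throughout this section, $L$ denotes constants that depend only on $W$.

Restricting an optimal partition of $n+k$ agents to a random set of $n$ agents gives $F_n\ge\frac{n(n-1)}{(n+k)(n+k-1)}F_{n+k}$. Hence
$$F_{n+k}\le F_n+Lk\sqrt n\qquad(k\le n).\tag{2}$$

We will choose constants $K_1$, $K_2$ and $\alpha\le1/2$, in this order. Fix a set $A$ of $\lfloor\alpha n\rfloor$ or $\lfloor\alpha n\rfloor-1$ agents such that $B=\mathcal N\setminus A$ has even size. For $i\in A$ and a coalition $Y$, define
$$s_i=\sum_{j\in B}d_{ij},\qquad s_i'=\sum_{j\in B}d_{ji},\qquad a(Y)=\frac{|Y\cap B|}{|B|},$$
$$r_i(Y)=\sum_{j\in Y\cap B}d_{ij}-a(Y)s_i,\qquad r_i'(Y)=\sum_{j\in Y\cap B}d_{ji}-a(Y)s_i'.$$
Consider the two classes
$$T_1=\{i\in A: s_i\le-K_1\sqrt n,\ s_i+s'_i\ge K_1\sqrt n\},$$
$$T_2=\{i\in A: s_i\le-2K_2\sqrt n,\ s'_i\le K_2\sqrt n\}.$$
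By the central limit theorem, $\Pr(i\in T_1)\ge p_1$ and $\Pr(i\in T_2)\ge p_2$ for positive constants $p_1=p_1(W,K_1)$ and $p_2=p_2(W,K_2)$. For $T\in\{T_1,T_2\}$, write $p=\Pr(i\in T)$ and
$$\langle z_i\rangle_T=\frac1{p|A|}\,\mathbb E\sum_{i\in T}z_i .$$

The key fact is that a near-optimal mechanism can tailor coalitions to a class only to a bounded extent, however rare the class is.

**Lemma 3.** *Let $\alpha$ be small enough in terms of $W$. For any choice of coalitions $Y_i\in\mathcal M(d)$, depending on $d$, both $|\langle r_i(Y_i)\rangle_T|$ and $|\langle r'_i(Y_i)\rangle_T|$ are at most $L\sqrt n$.*

*Proof.* We use only (1), and welfare is invariant under transposing $d$. It therefore suffices to treat $r_i$.

Choose $h=h(W)$ so that a sum $\Delta$ of $h$ independent copies of $\xi-\xi'$ has $\mathbb E|\Delta|\ge4$, where $\xi'$ is an independent copy of $\xi$. Fix $\sigma\in\{-1,1\}$. Draw a uniform profile $g$ on $\mathcal N$ together with $k=h\lceil2p|A|\rceil\le n$ additional agents, called *helpers*. Independently, draw a uniform perfect matching of $B$. Compute $T$ from $g$.

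The events $i\in T$ are independent, so $|T|>2p|A|$ has probability $e^{-\Omega(n)}$. In that case, let $d$ be the restriction of $g$ to $\mathcal N$ and use no helpers. This case contributes $o(1)$ to the expectations below.

Otherwise, give each $i\in T$ her own $h$ helpers by a fixed rule. We obtain $d$ from the restriction of $g$ by reordering the two entries $g_{ij},g_{ij'}$, for each $i\in T$ and each matched pair $\{j,j'\}$. Suppose the two entries differ by $b>0$. Let $\Delta=\sum_l(g_{lj}-g_{lj'})$, where $l$ ranges over the helpers of $i$. We put the larger entry at $j$ with probability
$$\frac12+\sigma\,\frac{b\operatorname{sgn}\Delta}{\mathbb E|\Delta|}\in[0,1].$$
Since $\Delta$ is symmetric, the new orientations $o=\operatorname{sgn}(d_{ij}-d_{ij'})$ are independent fair signs. Thus $d$ is uniform and independent of the matching, and it has the same class $T$ as $g$.

We have $\mathbb E[\Delta o]=2\sigma b$. The sum $\sum_l(g_{lj}+g_{lj'})$ has mean zero and is uncorrelated with $o$, by the symmetry between $j$ and $j'$. The original orientation is independent of $d$. So, given $d$ and the matching,

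- $\sum_l g_{lj}$ has conditional mean $\sigma(d_{ij}-d_{ij'})$;
- $g_{ij}-d_{ij}$ has conditional mean $-\tfrac12(d_{ij}-d_{ij'})$;
- all other entries involving helpers have conditional mean zero.

Averaging over the matching turns $\sum_{j\in Y\cap B}(d_{ij}-d_{ij'})$ into $\frac{|B|}{|B|-1}r_i(Y)$.

Now take $\mathcal M(d)$, add the helpers of each $i\in T$ to $Y_i$, and leave unused helpers alone. Evaluating this partition in $g$ gives
$$F_{n+k}\ge\mathbb E\,\mathsf{SW}_d(\mathcal M(d))+\frac{|B|}{|B|-1}\,\mathbb E\sum_{i\in T}\Big(\sigma r_i(Y_i)-\tfrac12r_i(\mathcal M_i)\Big)-o(1).$$
By (1) and (2), $\sigma\langle r_i(Y_i)\rangle_T-\frac12\langle r_i(\mathcal M_i)\rangle_T\le L\sqrt n$. Taking $\sigma=1$ and $Y_i=\mathcal M_i$ gives $\langle r_i(\mathcal M_i)\rangle_T\le2L\sqrt n$. Substituting this bound back, for both signs $\sigma$, proves the lemma. ∎

*Proof of Theorem 2.* **There is a large coalition.** By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every set $S$ satisfies $d(S)\le2|S|^{3/2}\sqrt{\ln(en/|S|)}$. On this event, a partition into coalitions of size at most $\beta n$ has weight at most $2n^{3/2}\sqrt{\beta\ln(e/\beta)}$. By Lemma 1(b), (1) and Markov's inequality, $\mathcal M(d)$ has weight $\Omega(n^{3/2})$ with probability $1-o(1)$. So for some $a_0=a_0(W)>0$, it contains a coalition of size at least $2a_0n$ with probability $1-o(1)$. Let $Y^*\in\mathcal M(d)$ maximize $a(\cdot)$. If $\alpha\le a_0$, then $a(Y^*)\ge a_0$ with probability $1-o(1)$.

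**Consequences of near-optimality.** We require $\alpha\le\min\{a_0,p_1^2,p_2^2,1/K_2\}$. Then $\mathbb E\Gamma_A\le Lp|A|\sqrt n$ for both classes.

The total weight between $i$ and $Y\cap B$ is $(s_i+s'_i)a(Y)+r_i(Y)+r'_i(Y)$. By (1), moving all of $T$ to singletons, or all of $T$ to $Y^*$, gains at most $o(n^{3/2})$ in expectation. We bound the entries inside $A$ by Lemma 1(a), and the terms $r_i,r_i'$ by Lemma 3. This gives
$$\big\langle(s_i+s_i')\,a(\mathcal M_i)\big\rangle_T\ge-L\sqrt n,\tag{3}$$
$$\big\langle(s_i+s_i')\,(a(Y^*)-a(\mathcal M_i))\big\rangle_T\le L\sqrt n.\tag{4}$$
For the truthful utility $u_i=d_i(\mathcal M_i)$, the same bounds give
$$\langle u_i\rangle_T\le\langle s_i\,a(\mathcal M_i)\rangle_T+L\sqrt n.\tag{5}$$

**Truthful agents suffer losses.** Applied to $T_1$, (4) gives $\langle a(\mathcal M_i)\rangle_{T_1}\ge a_0-L/K_1-o(1)$. For large $K_1$, (5) then yields $\langle u_i\rangle_{T_1}\le-\sqrt n$. Writing $u^-=\max(-u,0)$, we obtain
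$$\frac1{|A|}\sum_{i\in A}\mathbb E\,u_i^-\ \ge\ p_1\sqrt n.\tag{6}$$

**A misreport avoids these losses.** Applied to $T_2$, (3) gives $\langle a(\mathcal M_i)\rangle_{T_2}\le L/K_2$. The event $s'_i>K_2\sqrt n$ is independent of $s_i$ and has probability at most $1/K_2^2$. Therefore
$$\frac1{|A|}\sum_{i\in A}\mathbb E\big[\,|\mathcal M_i|\ \big|\ s_i\le-2K_2\sqrt n\,\big]\le\frac{(L+2)n}{K_2}.$$
Let $i$ have a uniform type $w$, and let her declare an independent uniform vector conditioned on $s_i\le-2K_2\sqrt n$. Her coalition is then independent of $w$. Since $\mu=0$, we get $\mathbb E\,w(\mathcal M_i)^2\le\mathbb E|\mathcal M_i|$. Averaged over $i\in A$, her expected loss $\mathbb E\,w(\mathcal M_i)^-$ is thus at most $\sqrt{(L+2)n/K_2}$.

The average of $\min(u,0)$ is an aggregation rule. So UNOM and (6) imply $p_1\le\sqrt{(L+2)/K_2}$. Neither $p_1$ nor $L$ depends on $K_2$, and a large $K_2$ gives a contradiction. ∎

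## 4 Constructing UNOM Mechanisms

Call a table *elementary* if it is truthful and takes values in $\{0,\frac1{n!},\frac2{n!},\dots,1\}$. A randomized mechanism $\mathcal V$ is *regular* if, for each agent $i$, the table $\Pr(\mathcal V_i(x,d_{-i})=C)$ is a non-negative combination of elementary tables.

Mixtures of regular mechanisms are regular. The condition also holds for any agent whose coalition is chosen by a deterministic rule under which truth-telling is dominant, because each fixed $d_{-i}$ contributes a truthful $0/1$ table.

### 4.1 A Sufficient Condition for UNOM

Fix a ratio $\rho$. A partition $\pi$ is *safe* for $d$ if $\mathsf{SW}_{d'}(\pi')\ge\mathsf{opt}_{d'}/\rho$ whenever $d'$ differs from $d$ in at most one declaration and $\pi'$ is obtained from $\pi$ by moving at most one agent to a singleton.

Let $\mathcal F$ be a family of coalitions that contains all singletons and is closed under taking subsets. A *slot* is a pair $(i,C)$ with $i\in C\in\mathcal F$ and $|C|\ge2$. A *scheme* consists of the following objects, where all mechanisms form only coalitions in $\mathcal F$.

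- A $\rho$-approximate *backup* mechanism $\mathcal B$, with no incentive requirement.
- For each slot, two regular mechanisms $\mathcal V^+_{i,C}$ and $\mathcal V^-_{i,C}$.
- For each slot, an event $E_{i,C}$ that depends only on $d_{-i}$. On this event, $\mathcal V^+_{i,C}$ always forms $C$ and $\mathcal V^-_{i,C}$ always leaves $i$ alone.
- A mixture $\mathcal V$ of all the $\mathcal V^\pm_{i,C}$, in which each of the two mechanisms of a slot has probability $\alpha_{i,C}\ge Q^{-10}$.

**Theorem 3 (Repair).** *Fix $\zeta>0$ and let $n$ be large. Suppose that a scheme satisfies the following for every slot, where $p=\Pr(E_{i,C})$ and $\alpha=\alpha_{i,C}$.*

- **(P1)** *For both signs, $\Pr\big(E_{i,C}\text{ holds and }\mathcal V^\pm_{i,C}(d)\text{ is unsafe}\big)\le Q^{-2}p$.*
- **(P2)** $\Pr\big(\mathcal V(d)\text{ is unsafe and }C\in\mathcal V(d)\cup\mathcal B(d)\big)\le Q^{-3}\alpha^2p$.
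- **(P3)** $p\ge Q^{-(1-\zeta)n}$ *and* $\Pr(C\in\mathcal V(d))\le Q^{\zeta n/2}p$.

*Then there is a deterministic $\rho$-approximate UNOM mechanism.*

*Proof.* For each slot, put $D=Q^{n-3}\alpha^2p$. By (P3), $D\ge Q^{\zeta n-23}$.

**Step 1: integer targets.** By Carathéodory's theorem, the table $Q^{n-1}\Pr(\mathcal V_i(x,d_{-i})=C)$ is a non-negative combination of at most $2^nQ$ elementary tables. Round each coefficient down to a multiple of $Q\cdot n!$. The resulting table $f_i$ is truthful and vanishes outside $\mathcal F$. Its entries are integer multiples of $Q$, and each entry has changed by at most $2^nQ^2n!=o(D)$.

**Step 2: sampling.** Run $\mathcal V$ once on each profile, independently, and label the profile with the mechanism $\mathcal V^\pm_{i,C}$ that was drawn. Keep the outcome if it is safe, and use $\mathcal B(d)$ otherwise. This defines a deterministic mechanism, with tables $\mathrm{cnt}_i$.

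For a slot $(i,C)$, the number $\mathrm{cnt}_i(C,x)$ is a sum of independent indicators. By (P2), its mean $m$ is within $D$ of the unrounded table. By (P2) and (P3), $m\le2Q^{\zeta n/2+23}D$. Bernstein's inequality bounds the deviation from $m$ by $n\sqrt m+n^2=o(D)$, except with probability $e^{-\Omega(n^2)}$. So with probability $1-o(1)$, for all slots and all $x$,
$$|\mathrm{cnt}_i(C,x)-f_i(C,x)|\le2D.\tag{7}$$

For $x\ne x'$, call $d_{-i}\in E_{i,C}$ *usable for $(i,C,x,x')$* if the profile $(x,d_{-i})$ has label $\mathcal V^+_{i,C}$, the profile $(x',d_{-i})$ has label $\mathcal V^-_{i,C}$, and both sampled outcomes are safe. Conditioning on $d_i$ multiplies probabilities by at most $Q$. By (P1), the expected number of usable $d_{-i}$ is therefore at least
$$Q^{n-1}\alpha^2(p-2p/Q)\ge Q^2D/2.$$
Different $d_{-i}$ are independent. By Chernoff's bound, with probability $1-o(1)$ there are at least $Q^2D/4$ usable ones for every slot and every pair $x\neq x'$. Fix a sample that has this property and satisfies (7).

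Below, each slot uses each $d_{-i}$ at most once. Different slots modify profiles with different labels. Hence no profile is modified twice.

**Step 3: divisibility.** Process the non-singleton coalitions $C\in\mathcal F$ in order of decreasing size. Pick $i\in C$ and fewer than $Q$ usable $d_{-i}$ for this slot. At the corresponding profiles labeled $\mathcal V^+_{i,C}$, move $i$ to a singleton. We choose the number of these profiles so that the total number of profiles at which $C$ is formed becomes a multiple of $Q$.

This affects only the coalitions $C$, $C\setminus\{i\}$ and $\{i\}$, so coalitions processed earlier are not disturbed. In total, each count changes by at most $2^nQ$. Thus (7) still holds with $3D$ in place of $2D$.

**Step 4: exchanges.** Fix a slot. The $Q$ integers $\mathrm{cnt}_i(C,x)-f_i(C,x)$ lie in $[-3D,3D]$, and their sum is divisible by $Q$. They can therefore be made equal by at most $6QD$ unit transfers.

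To transfer a unit from $x$ to $x'$, take an unused $d_{-i}$ that is usable for $(i,C,x,x')$, and exchange the outcomes at $(x,d_{-i})$ and $(x',d_{-i})$. Such a $d_{-i}$ exists because $6QD+Q<Q^2D/4$. For agent $i$, only the counts of $C$ and $\{i\}$ change. Every other agent makes the same declaration in the two profiles, so *her table does not change at all*.

After all slots are processed, $\mathrm{cnt}_i(C,x)-f_i(C,x)$ is independent of $x$ for every $C\ne\{i\}$. The same then holds for $C=\{i\}$, since the totals of both tables are independent of $x$. Hence $\mathrm{cnt}_i$ is truthful, and the mechanism is UNOM by Observation 1.

Finally, every outcome either comes from $\mathcal B$ or is a safe outcome that was modified or exchanged at most once. So the mechanism is $\rho$-approximate. ∎

### 4.2 A Regular Mechanism Based on Quotas

Let $U\subseteq\mathcal N$, and let $\Pi$ be a nonempty family of partitions of $U$ that is invariant under renaming agents. Fix a list $y^*$ of $|U|-1$ scores in which the multiplicities of the elements of $W$ differ by at most one.

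**Mechanism $\mathcal M_1(U,\Pi)$.** For each $j\in U$, sort $U\setminus\{j\}$ by decreasing $d_{jk}$, breaking ties by an independent uniformly random order. Replace these scores with the entries of $y^*$ in decreasing order. Return a uniformly random partition among those in $\Pi$ with maximum weight for the new scores.

**Lemma 4.** *$\mathcal M_1$ is regular, in both ASHGs and FHGs.*

*Proof.* Fix $i\in U$. Let $P(C,y)$ be the probability that $i$ receives $C$ when her new scores are the arrangement $y$ of $y^*$. This function has two properties.

- (i) It is invariant under renaming the agents of $U\setminus\{i\}$ simultaneously in $C$ and in $y$.
- (ii) If $j\in C$, $k\notin C$, $y_j<y_k$, and $y'$ is obtained by exchanging these two entries, then $P(C,y')\ge P(C,y)$.

Property (i) holds by symmetry. For (ii), every partition containing $C$ gains $y_k-y_j$, and no partition gains more. So if some maximizer contained $C$, all such maximizers survive and no new maximizer appears.

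The function $P$ is a non-negative combination of the indicators $\chi=\mathbf 1[P\ge\lambda]$, and each of them satisfies (i) and (ii). Fix $\chi$, $w$ and $\tau$, and put $\Psi(y)=\sum_{C:u_w(C)\ge\tau}\chi(C,y)$.

We claim that exchanging $y_j<y_k$ does not decrease $\Psi$ when $w_j\ge w_k$. By (i), coalitions containing both or neither of $j,k$ contribute as before. Pair each $C$ containing $j$ but not $k$ with $C'=(C\setminus\{j\})\cup\{k\}$, so that $u_w(C)\ge u_w(C')$. If both or neither reach the threshold, their joint contribution is unchanged by (i). Otherwise only $C$ reaches it, and (ii) applies. This proves the claim.

If $y$ results from declaring $w$, then some ordering of the agents makes both $w$ and $y$ non-increasing. Any other arrangement can be sorted into $y$ by exchanges of the kind just considered. So $y$ maximizes $\Psi$. Consequently, the table $\mathbb E\,\chi(C,y(x))$ is truthful, where $y(x)$ is the random arrangement produced from the declaration $x$. Its entries are multiples of $1/(|U|-1)!$, so it is elementary. ∎

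The *loss* of $\mathcal M_1$ is the maximum weight in $\Pi$ minus the weight of its outcome, both computed for $d$. The next lemma is proved in Appendix A.

**Lemma 5.** *Fix $\beta>0$ and let $|U|\ge\beta n$.*

*(a) Suppose the coalitions in $\Pi$ have size at most $\sqrt{n\ln n}$. For each fixed $\delta>0$, the loss exceeds $\delta n\ln n$ with negligible probability.*

*(b) For every $K$ there is $L=L(W,K,\beta)$ with the following property. If $k$ is fixed and the coalitions in $\Pi$ have size at most $n/k$, then the loss exceeds $Ln^{3/2}/k$ with probability at most $2Q^{-K}$.*

The simplest way to equip a slot is to impose its coalition.

**Mechanism $\mathcal M_2^\pm(i,C)$.** The version with sign $+$ forms $C$. The version with sign $-$ forms $C\setminus\{i\}$ and $\{i\}$. Both run $\mathcal M_1$ on $\mathcal N\setminus C$.

These mechanisms are regular, and $E_{i,C}$ can be taken to be the sure event.

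**Observation 2.** A scheme has at most $n2^n\le Q^2/2$ mechanisms $\mathcal V^\pm_{i,C}$. Suppose that all slots use $\mathcal M_2^\pm$ with equal probabilities, and that each of these mechanisms is unsafe with probability at most $Q^{-7}$. Then (P1)–(P3) hold with $\zeta=1/2$.

## 5 Approximate UNOM Mechanisms

We prove the positive statements of Theorem 1 case by case, by constructing schemes for Theorem 3.

### 5.1 FHGs: there exists a $(1+\varepsilon)$-approximate UNOM mechanism

Let $t$ be as in Lemma 2, and let $\mathcal F$ consist of the coalitions of size at most $t$. The backup returns a best partition into such coalitions.

To bound its ratio, split each optimal coalition $S$ of size $s>t$ at random into $r=\lceil s/t\rceil$ groups of prescribed sizes at most $t$. The expected welfare of these groups is
$$\frac{s-r}{s-1}\cdot\frac{d(S)}s\ \ge\ \Big(1-\frac1t\Big)\frac{d(S)}s .$$
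So the backup is $(1+\varepsilon)$-approximate.

Every slot uses $\mathcal M_2^\pm$, where $\Pi$ consists of the partitions into singletons and coalitions of size exactly $t$. On $\Pi$, welfare equals weight divided by $t$. By Lemmas 2 and 5(a), except with negligible probability, the outcome has welfare at least
$$\frac{\omega(t-1)(n-t-n/\ln n)-\delta n\ln n}{t}-t=\big(\omega-\delta/\gamma-o(1)\big)n .$$
Every profile has $\mathsf{opt}\le\omega n$. For small $\delta$, the outcome is therefore safe for $\rho=1+\varepsilon$, and Observation 2 applies.

### 5.2 ASHGs with $\mu=0$: there exists an $O(1)$-approximate UNOM mechanism

Let $k$ be a large constant, and let $\mathcal F$ consist of the coalitions of size at most $n/k$. Randomly splitting a larger coalition into blocks of size $\lfloor n/k\rfloor$ and one remainder keeps each pair together with probability at least $1/(3k)$. So a $3k$-approximate backup exists.

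Every slot uses $\mathcal M_2^\pm$, where $\Pi$ consists of all partitions into coalitions from $\mathcal F$. By Lemmas 1 and 5(b), there is a constant $L$, independent of $k$, such that the following all hold except with probability $5Q^{-8}$:

- the outcome on $\mathcal N\setminus C$ has weight at least $n^{3/2}/\sqrt k-Ln^{3/2}/k$;
- $\Gamma_C\le Ln^{3/2}/k$;
- $\mathsf{opt}_d\le4\Gamma_{\mathcal N}\le4Ln^{3/2}$.

If $k\ge36L^2$, the welfare is at least $2n^{3/2}/(3\sqrt k)$, which is within a factor $6L\sqrt k\le k$ of the optimum. So the outcome is safe for $\rho=3k$, and Observation 2 applies.

### 5.3 ASHGs with $\mu>0$: there exists a $(1+\varepsilon)$-approximate UNOM mechanism

If $W$ has no negative score, always returning the grand coalition is optimal and SP. So assume that $\min W<0$. Imposing an arbitrary coalition would now be too costly, so we let the agents vote on it.

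Let $\mathcal F$ contain all coalitions, let $\mathcal B$ be optimal, and give all slots equal probability.

**Mechanism $\mathcal M_3^\pm(i,C)$.** Let $\pi^+=\{C,\mathcal N\setminus C\}$ and $\pi^-=\{C\setminus\{i\},\{i\},\mathcal N\setminus C\}$, omitting empty parts. Return $\pi^\pm$ if every $j\ne i$ weakly prefers it to the grand coalition according to $d_j$. Otherwise return the grand coalition.

This mechanism is SP, hence regular. Let $E_{i,C}$ be the event that

- each $j\in C\setminus\{i\}$ has $d_j(\mathcal N\setminus C)\le0$ and $d_{ji}<0$, and
- each $j\notin C$ has $d_j(C)\le0$.

On this event both $\pi^+$ and $\pi^-$ are accepted.

Let $\theta>0$ minimize $\mathbb Ee^{-\theta\xi}$, and call the minimum $e^{-I}$. Then $0<I\le\ln q$, and the tilted law $\nu(v)=e^{I-\theta v}/q$ on $W$ has mean zero. By a change of measure and the central limit theorem, a sum of $r\le n$ uniform scores is non-positive with probability at least $e^{-Ir-O(\sqrt n)}$. Let $e_C=2|C|(n-|C|)\le n^2/2$ be the number of entries crossing between $C$ and its complement. Then
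$$p=\Pr(E_{i,C})\ge e^{-Ie_C-O(n^{3/2})}\ge Q^{-2n/3}.\tag{8}$$

Let $H$ be the event that the crossing entries sum to at most $2n$. It holds in each of the following three situations.

- The event $E_{i,C}$ holds.
- $C\in\mathcal B(d)$, because merging $C$ with another optimal coalition cannot increase the welfare.
- $C\in\mathcal V(d)$. If $C\ne\mathcal N$, a proposal was accepted. The crossing entries of each voter then sum to at most $1$, and those of the single non-voter sum to at most $n$.

Let $\widehat\Pr$ draw the crossing entries from $\nu$ and all other entries uniformly. For every event $G$,
$$\Pr(H\cap G)\le e^{2\theta n-Ie_C}\,\widehat\Pr(G)\le e^{O(n^{3/2})}\,p\,\widehat\Pr(G).\tag{9}$$
Together with (8), this gives (P3) with $\zeta=1/3$.

Under $\widehat\Pr$, the grand coalition has the largest expected welfare, and this value is at least $\mu n^2/3$. By Hoeffding's inequality, every partition is within $\delta n^2$ of its expected welfare, except with probability $2n^ne^{-\delta^2n^2/2}$. Also, every outcome of every mechanism $\mathcal M_3^\pm$ has welfare at least that of the grand coalition minus $n$. For small $\delta$, all these outcomes are thus safe for $\rho=1+\varepsilon$, outside an event $G$ with $\widehat\Pr(G)=e^{-\Omega(n^2)}$. Now (9) gives (P1) and (P2).

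### 5.4 ASHGs with $\mu<0$: there exists a $(1+\varepsilon)$-approximate UNOM mechanism

It suffices to obtain $\rho=1/(1-3\varepsilon)$ for each $\varepsilon\in(0,1/10)$. We impose small coalitions and put large ones to a vote. The backup shrinks large coalitions, so that it forms each of them much more rarely than the vote does.

**Parameters.** Let $e^{-I}=\min_\theta\mathbb Ee^{\theta\xi}$, so that $I>0$. Choose $\eta\in(0,\varepsilon/4]$ with $\eta\ln q\le\varepsilon I$. Write $v^+=\max(v,0)$. Let $\theta>0$ minimize
$$\ln\mathbb Ee^{\theta\xi}+\eta\ln\mathbb Ee^{-\theta\xi^+},$$
and call the minimum $-J$. The second term lies in $[-\eta\ln q,0]$, so $I\le J\le(1+\varepsilon)I$.

Define laws $\nu_1(v)\propto e^{\theta v}$ and $\nu_2(v)\propto e^{-\theta v^+}$ on $W$. By the first-order condition, the mean $\mu'$ of $\nu_1$ equals $\eta\,\mathbb E_{\nu_2}\xi^+>0$. The mean of $\nu_2$ is at most $\mu$, because $\nu_2$ is non-increasing.

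Finally, let $\delta\in(0,|\mu|]$ be small in terms of all these constants, and put $\ell=\sqrt{\delta n\ln n}$. A coalition is *small* if its size is at most $\ell$, and *large* otherwise. A slot is small or large according to its coalition.

**The backup.** Let $\mathcal F$ consist of the coalitions of size at most $(1-\varepsilon)n$. The backup takes an optimal partition and replaces each large coalition $S$ with its heaviest subset of size $\lfloor(1-\varepsilon)|S|\rfloor$, leaving the removed agents alone. By averaging, it is $\rho$-approximate.

Optimal coalitions have non-negative weight, and $\Pr(d(S)\ge0)\le e^{-I|S|(|S|-1)}$ by Chernoff's bound. Hence, for large $C$,
$$\Pr(C\in\mathcal B(d))\le2^ne^{-(1+2\varepsilon)I|C|^2}.\tag{10}$$

**The slots.** In this subsection, $\Pi$ always consists of the partitions into small coalitions. Small slots use $\mathcal M_2^\pm$. Large slots use the following mechanism, where $c=|C|$.

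**Mechanism $\mathcal M_4^\pm(i,C)$.** Fix a *pool* $R\subseteq\mathcal N\setminus C$ of size $\lceil\eta c\rceil$, the same for both signs. Put $S^+=C$ and $S^-=C\setminus\{i\}$. The *voters* are the agents in $C\setminus\{i\}$. Voter $j$ *accepts* if $d_j(S^\pm)\ge\sum_{k\in R}d_{jk}^+$.

- If all voters accept, form $S^\pm$.
- If exactly one voter rejects, group her with the pool members to whom she gives a positive score.

In every case, leave the other members of $C\cup R$ alone and run $\mathcal M_1$ on the remaining agents.

A voter is alone whenever another voter rejects. Otherwise, truth-telling gives her the best option among $S^\pm$ and the subsets of the pool. Agent $i$ and the pool members have no influence. Together with Lemma 4, this shows that $\mathcal M_4^\pm$ is regular.

We set $\alpha_{i,C}=Q^{-10}$ for large slots, so their total probability is at most $Q^{-8}$. Small slots share the remainder equally and have $\alpha_{i,C}\ge Q^{-2}$.

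**The probability of acceptance.** For a voter $j$, put $Y_j=d_j(C\setminus\{i\})-\sum_{k\in R}d_{jk}^+$. Let $E_{i,C}$ be the event that all $Y_j\ge1$, and let $G$ be the event that all $Y_j\ge-1$. For either sign, $E_{i,C}$ implies unanimous acceptance, and unanimous acceptance implies $G$.

Let $\widehat\Pr$ draw the entries among voters from $\nu_1$, the entries from voters to the pool from $\nu_2$, and all other entries uniformly. We have $\mathbb Ee^{\theta Y_j}=e^{-Jc+O(1)}$. Under $\widehat\Pr$, the variable $Y_j$ has mean $O(1)$ and variance $\Theta(c)$. By the Berry–Esseen theorem, every unit interval has $\widehat\Pr$-probability $O(c^{-1/2})$, and a sufficiently long fixed interval starting at $1$ has probability $\Omega(c^{-1/2})$. Thus, for $z=\pm1$,
$$\Pr(Y_j\ge z)=e^{-Jc+O(1)}\,\widehat{\mathbb E}\big[e^{-\theta Y_j}\mathbf 1[Y_j\ge z]\big]=\Theta\big(e^{-Jc}/\sqrt c\big).$$
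Write $p_c=\Pr(E_{i,C})$, which depends only on the size $c$. The voters are independent, so
$$p_c=e^{-Jc^2+O(c\ln c)},\qquad\Pr(G)\le e^{O(c)}p_c,\qquad p_{c+1}\le e^{O(c)}p_c.\tag{11}$$

**Safety.** We use the following estimate, proved in Appendix A.

**Lemma 6.** *Let $Z_0\subseteq Z\subseteq\mathcal N$. Suppose the entries are independent and lie in $[-1,1]$, those inside $Z_0$ have mean $\mu'\ge0$, and all others have mean at most $-\delta$, where $\delta>0$ is fixed. Then, except with probability $\exp(O(|Z|\ln^2n)-\delta z)$, in every partition the coalitions meeting $Z$ have total weight at most $(\mu'+\delta)|Z_0|^2+z$.*

**Lemma 7.** *In a small slot, the outcome is unsafe with negligible probability. In a large slot, the probability that all voters accept and the outcome is unsafe is a negligible multiple of $p_c$.*

*Proof.* Let $Z=C$ for a small slot and $Z=C\cup R$ for a large one. The set $U=\mathcal N\setminus Z$ has at least $\varepsilon n/2$ agents. Let $\mathsf{opt}(U)$ be the optimum of the game restricted to $U$. Except with negligible probability, the following hold.

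- Every large subset of $U$ has negative weight. The failure probability is at most $2^ne^{-I\ell(\ell-1)}$.
- $\mathcal M_1$ obtains weight at least $\mathsf{opt}(U)-\delta n\ln n$, by the previous item and Lemma 5(a).
- $\mathsf{opt}(U)\ge\omega\gamma\varepsilon\,n\ln n/3$, by Lemma 2.

These events are independent of the declarations of the agents in $Z$. In a large slot, the probability that $G$ holds and one of them fails is thus a negligible multiple of $p_c$, by (11).

For a small slot, apply Lemma 6 with $Z_0=\emptyset$ and $z=\ell^2$. Except with negligible probability, $\mathsf{opt}_d\le\mathsf{opt}(U)+\delta n\ln n$. The outcome has welfare at least $\mathsf{opt}(U)-2\delta n\ln n$.

For a large slot, apply Lemma 6 under $\widehat\Pr$, with $Z_0=C\setminus\{i\}$ and $z=\delta c^2$. Together with Hoeffding's inequality, it shows that
$$\mathsf{opt}_d\le\mathsf{opt}(U)+(\mu'+2\delta)c^2\qquad\text{and}\qquad d(S^\pm)\ge(\mu'-2\delta)c^2,$$
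except with $\widehat\Pr$-probability $e^{-\Omega(c^2)}$. On $G$, the density of $\Pr$ with respect to $\widehat\Pr$ is at most $e^{-Jc^2+O(c)}$. Since $c^2\ge\delta n\ln n$, (11) shows that this exceptional part of $G$ also has probability a negligible multiple of $p_c$.

In both cases, for small $\delta$, the outcome is within a factor $1+\varepsilon$ of the optimum and has welfare $\Omega(n\ln n)$. Changes of order $n$ do not affect this asymptotically, so the outcome is safe. ∎

**Checking the conditions.** Lemma 7 gives (P1) for all slots. For small slots, (P3) is trivial. Condition (P2) holds for them because $\mathcal V$ is unsafe with probability at most $2Q^{-8}\le Q^{-7}$.

Now let $C$ be large. The mixture $\mathcal V$ can form $C$ in only two ways.

- $C$ is unanimously accepted in a slot of size $c$ or $c+1$. By (11), this has probability at most $e^{O(n)}p_c$. By Lemma 7 and (11), the probability that the outcome is also unsafe is a negligible multiple of $p_c$.
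- $C$ is the coalition of the only rejecting voter in a slot of size $c'$. Then $\lceil\eta c'\rceil+1\ge c$, so $c'\ge3c$. Since $c'-2$ voters accept, this has probability at most $e^{-2Jc^2}$, which is a negligible multiple of $p_c$.

By (10), (11) and $J\le(1+\varepsilon)I$, the probability $\Pr(C\in\mathcal B(d))$ is also a negligible multiple of $p_c$. This proves (P2). The event $E_{i,C}$ is nonempty and depends on fewer than $(1-\varepsilon)n$ declarations, so $p_c\ge Q^{-(1-\varepsilon)n}$. Hence (P3) holds with $\zeta=\varepsilon$.

This completes the proof of Theorem 1. ∎

## 6 Conclusions and Future Work

For a fixed finite score set and many agents, protection against all symmetric monotone aggregation rules costs a vanishing fraction of the welfare. The only exception is that of ASHGs with zero-mean scores, where it costs a constant factor.

Three questions remain open. First, our constructions inspect the entire profile space, and it would be valuable to turn polynomial-time approximation algorithms into polynomial-time UNOM mechanisms. Second, we have not determined the best constant when $\mu=0$, even for the scores $\{-1,0,1\}$. Third, the repair theorem relies on counting, so continuous score sets and score sets that depend on $n$ need further arguments.

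## A Missing Proofs

*Proof of Lemma 1.* (a) Give the coalitions of $\pi$ independent fair signs $\sigma$. The sum in the statement equals $\mathbb E_\sigma\sum_{j\in T,k\in A}\sigma_{\pi(j)}\sigma_{\pi(k)}d_{jk}$. For fixed signs, the inner sum splits into four rectangles, each contributing at most $\Gamma_A$ in absolute value. The tail bound follows from Hoeffding's inequality and a union bound over $S$ and $S'$.

(b) Fix $k$ disjoint groups of size $g=\lfloor n/(8k)\rfloor$. The remaining agents, at least $3n/8$ of them, are *candidates*. Let $\lambda\ge100$ be a constant. A candidate $j$ *suits* a group $S$ if $\sum_{a\in S}d_{aj}\ge\lambda\sqrt g$. These events are independent. By the central limit theorem, each has probability at least some $p=p(W,\lambda)>0$.

Take a maximal assignment of candidates to groups they suit, with at most $g$ candidates per group, chosen using only these events. At least $n/4$ candidates remain unassigned. If fewer than $k/2$ groups are full, then some $n/4$ candidates and some $k/2$ groups contain no suitable pair. This has probability at most $2^{n+k}(1-p)^{kn/8}$.

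Otherwise, the entries from the groups to their candidates sum to at least $(k/2)\lambda g^{3/2}\ge\lambda n^{3/2}/(50\sqrt k)$. The resulting coalitions have size at most $2g\le n/k$ and contain at most $n^2/k$ other entries, which are independent of the assignment. These entries sum to less than $-\lambda n^{3/2}/(100\sqrt k)$ with probability at most $e^{-\lambda^2n/20000}$. Choose first $\lambda$ and then $k$ large enough that each failure probability is at most $Q^{-K}/2$. ∎

*Proof of Lemma 2.* Join two agents of $U$ if they give each other the score $\omega$. This happens independently with probability $p=q^{-2}$. Except with probability $2^ne^{-\Omega(n^{4/3})}$, every set of at least $n^{2/3}$ agents has edge density at least $p/2$. Each such set then contains an agent adjacent to at least a $p/3$ fraction of it.

Choose $\gamma$ with $\gamma\ln(3/p)<1/4$. Starting from any set of at least $n/\ln n$ agents, pick such an agent, pass to her neighborhood, and repeat. For $t$ rounds the set keeps size at least $n^{2/3}$, so we find a clique of size $t$. Removing cliques greedily proves the lemma. ∎

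*Proof of Lemma 5.* Let $m_j$ be the number of entries of agent $j$ that $\mathcal M_1$ changes. The old and new lists are sorted in the same order, so
$$m_j\le\sum_{v\in W}\Big|\,|\{a\in U\setminus\{j\}:d_{ja}\ge v\}|-|\{a:y^*_a\ge v\}|\,\Big|.$$
Up to an additive $q$, each term is the deviation of a binomial variable from its mean. Hoeffding's inequality gives $\mathbb Ee^{m_j/\sqrt n}=O(1)$. The $m_j$ are independent, so $\sum_jm_j\le L_1n^{3/2}$ except with probability $Q^{-K}$, for some $L_1=L_1(W,K)$.

Condition on such values of the $m_j$. By symmetry, the sets of changed positions are independent and uniform. Fix a partition with coalitions of size at most $s$. The expected number of changed entries inside its coalitions is $\bar m\le sL_1n^{3/2}/(|U|-1)$. The probability that several given entries are all changed is at most the product of their individual probabilities. So, for an integer $z$, at least $z$ such entries are changed with probability at most $\bar m^z/z!\le(L_2s\sqrt n/z)^z$, where $L_2=L_2(W,K,\beta)$.

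There are at most $n^n$ partitions, and each entry changes by at most $2$. The loss is therefore at most $4z$, except with probability
$$Q^{-K}+n^n(L_2s\sqrt n/z)^z .$$
For (a), take $z=\lfloor\delta n\ln n/4\rfloor$ and note that $K$ is arbitrary. For (b), take $z=\lceil eL_2n^{3/2}/k\rceil$. In both cases the second term is negligible. ∎

*Proof of Lemma 6.* By Hoeffding's lemma, $\mathbb Ee^{\delta d_{jk}}$ is at most $e^{\delta(\mu'+\delta)}$ for entries inside $Z_0$, and at most $e^{-\delta^2/2}$ for all other entries.

Fix a family of disjoint coalitions $S_a$ that covers $Z$, with each $S_a$ meeting $Z$. Put $r_a=|S_a\setminus Z|$. By Markov's inequality, the total weight of the family exceeds the stated bound with probability at most
$$e^{-\delta z}\prod_ae^{-\delta^2r_a(r_a-1)/2}.$$
We now sum over all families. There are at most $n^{|Z|}$ ways to partition $Z$. For each of the at most $|Z|$ coalitions, the choice of its members outside $Z$ contributes a factor of at most
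$$\sum_{r\ge0}n^re^{-\delta^2r(r-1)/2}=e^{O(\ln^2n)}.$$
Multiplying these bounds proves the lemma. ∎
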